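# Feeding Back Samples instead of Means: A Width-Independent Limit on Recurrent Filtering with Gaussian and Poisson Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

The recurrent exponential-family harmonium (rEFH) learns to filter without backprop-through-time by modeling each observation together with its own previous hidden activity (Makin et al., 2016). That activity may be a vector of means or a sample, and it was suggested that in a wide network the choice hardly matters. We show that it matters at every width. We consider all recurrent latent-variable models in which observations reach memory only through a sampled hidden state, and whose emission family is that of the data. For a scalar Gauss–Markov signal in Gaussian noise of known variance, we determine exactly the least tracking error compatible with a given error of density estimation. For any scalar stationary Gaussian signal with bounded spectral density, we determine it up to a factor that tends to one as the error vanishes. When a unit-variance Gauss–Markov signal drifts by a small amount $\sigma$ per step, the excess log loss is of order $\sigma$ for the Kalman filter, $\sigma^{4/5}$ for the best sampling network, and $\sigma^{2/3}$ for the best one that fits its inputs exactly. We prove the same three orders for a random walk on the circle observed through a fixed Poisson population code with smooth, positive tuning curves. In these settings, perfect forward-only training with samples is worse than whole-sequence optimization by an unbounded factor, and neither approaches optimal inference.

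## 1. Introduction

A network that tracks a changing stimulus must carry a summary of its past observations from one moment to the next. If the network is a latent-variable model, there are two natural summaries: the parameters of its posterior over the hidden units, and a sample from that posterior. A population of spiking neurons naturally transmits the second.

Makin, Dichter, and Sabes (2016) gave a reason to expect a good summary to emerge from unsupervised learning. They train a harmonium at each step as a density estimator for the current observation and the previous hidden means. Under an identifiability condition, a perfect fit makes those means sufficient for the state of the world. To discuss identifiability they replace the means by samples, arguing that a long hidden vector loses little when sampled. They close by asking why backprop-through-time (BPTT) can be neglected in their model.

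Here we ask whether good density estimation yields good inference when samples are fed back, and whether BPTT can then be neglected. We allow any number and kind of hidden units, any nonlinearities, and different parameters at each step. Our one restriction on the model is also assumed by Makin et al.: it uses the same emission family as the world. We treat Gaussian emissions with the true noise variance, and Poisson emissions.

For slowly changing signals, both answers are negative. Suppose that a unit-variance Gauss–Markov signal moves by about $\sigma\ll1$ per step and is observed in unit Gaussian noise. Let $\varepsilon$ be the network's misfit, in nats per step. For small $\varepsilon$, the least achievable mean square prediction error $v$ obeys
$$v^2\,(v+2\sqrt{\varepsilon})\sim\sigma^2 .$$
The Kalman filter has $v\sim\sigma$, whereas a perfect fit forces $v\gtrsim\sigma^{2/3}$. Coming within a constant factor of the Kalman filter requires a misfit bounded away from zero.

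Theorem 2 gives the exact form of this trade-off, with a lower bound valid at every finite horizon, and a nearly exact form for other stationary Gaussian signals. Theorem 7 gives the same law, up to constants, for Poisson population codes. The lower bounds apply to sample-based rEFHs and temporal RBMs, and to the recurrent state-space architecture of Hafner et al. (2019), whenever these have the stated emissions. The matching constructions are general sampling networks; we do not claim that they are harmoniums.

## 2. Theory

We first define the networks and explain the obstruction (Section 2.1). We then derive the trade-off (Section 2.2) and its consequences for training (Section 2.3).

### 2.1 Strategy for bounding every sampling network

Let $f(\cdot|\mu)$ be an emission family indexed by its mean. Given the signal $X=(X_t)$, the observations $Y_1,Y_2,\dots$ are independent, with laws $f(\cdot|\lambda(X_t))$.

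A *sampling network* has a constant initial state $Z_0$ and, for each $t\ge1$, three components:

- a prior $q_t(z_t|z_{t-1})$;
- an emission mean $\mu_t(z_t)$;
- a recognition distribution $e_t(z_t|z_{t-1},y_t)$.

It runs by drawing $Z_t$ from $e_t(\cdot|Z_{t-1},Y_t)$ with fresh randomness. The states lie in arbitrary standard Borel spaces, so $Z_t$ may contain an exact copy of all earlier states. We write $p$ for the resulting joint law.

The *misfit* at time $t$ is
$$\varepsilon_t:=\mathbb E\,\mathrm{KL}\big(p(y_t,z_t|Z_{t-1})\,\big\|\,q_t(z_t|Z_{t-1})f(y_t|\mu_t(z_t))\big).\tag{1}$$
In a harmonium, $e_t$ is the model's exact posterior. Then (1) reduces to $\mathbb E\,\mathrm{KL}(p(y_t|Z_{t-1})\|q_t(y_t|Z_{t-1}))$. This is at most the divergence between the data and model laws of $(Z_{t-1},Y_t)$, which the rEFH is trained to minimize.

We measure inference by
$$v_t:=\mathbb E\big|\lambda(X_t)-\mathbb E[\lambda(X_t)|Z_{t-1}]\big|^2,\qquad B_t:=I(X_t;Y_t|Z_{t-1}).$$
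The *excess loss* is the negative evidence lower bound for step $t$, less the log loss of an observer who knows $X_t$:
$$\ell_t:=\mathbb E\log\frac{e_t(Z_t|Z_{t-1},Y_t)\,f(Y_t|\lambda(X_t))}{q_t(Z_t|Z_{t-1})\,f(Y_t|\mu_t(Z_t))}=B_t+\varepsilon_t.\tag{2}$$
The equality follows on multiplying and dividing by $p(Y_t|Z_{t-1})$. For a harmonium, $\ell_t$ is the excess log loss of the prediction $q_t(y_t|Z_{t-1})$. A bar, as in $\bar v$, denotes an average over $t=1,\dots,T$.

The obstruction is easiest to see when the fit is exact.

**Proposition 1.** *Suppose that mixtures of $f$ determine their mixing distributions, and that $\varepsilon_t=0$. Then, given $(Z_{t-1},Y_t)$, the vector $\mu_t(Z_t)$ is a draw from the posterior of $\lambda(X_t)$, independent of $X$. Given $(Z_{t-1},\mu_t(Z_t))$, the state $Z_t$ is independent of $(X,Y_t)$.*

**Proof.** Condition on $Z_{t-1}$. By (1), $p(y,z)=q_t(z)f(y|\mu_t(z))$. The law of $Y_t$ is therefore a mixture of $f$ over the law of $\mu_t(Z_t)$, and also over the law of $\lambda(X_t)$. These laws must agree, and hence so do the two posteriors. The product form shows that $Y_t$ and $Z_t$ are independent given $\mu_t(Z_t)$. Finally, $Z_t$ and $X$ are independent given $Y_t$, by construction. ∎

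The hypothesis holds for unit-variance Gaussian and product-Poisson emissions, by uniqueness of characteristic and generating functions. However wide the hidden layer, it then retains from the new observation only one posterior sample. If the state is already known to within a variance $v\ll1$, an observation moves the posterior mean by about $v$, while sampling adds noise of size $\sqrt v$. The sample is worth only a fraction $v$ of an observation.

To turn this into a bound that tolerates misfit, we make two comparisons. A small misfit limits the mutual information that the hidden state can absorb from $Y_t$. Small absorbed information in turn limits the Fisher information that it gains about the signal.

### 2.2 Rigorous derivation of the trade-off

Throughout Sections 2.2 and 2.3, $X$ is a centered, scalar, stationary Gaussian process with a bounded spectral density $S$ that is not almost everywhere zero. The observations are $Y_t=X_t+N_t$, with independent standard normal $N_t$, and $f(\cdot|\mu)$ is normal with mean $\mu$ and variance one.

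For $F>0$, let $\Lambda(F)$ be the error in predicting the signal from an infinite past observed with noise variance $1/F$:
$$\Lambda(F):=\min_{c\in\ell^2}\Big\{\operatorname{Var}\Big(X_0-\sum_{j\ge1}c_jX_{-j}\Big)+\frac1F\sum_{j\ge1}c_j^2\Big\}
=\frac1F\Big(\exp\int_{-\pi}^{\pi}\log(1+FS)\frac{d\theta}{2\pi}-1\Big).\tag{3}$$
The second equality is the Kolmogorov–Szegő formula. The function $\Lambda$ is positive, continuous and nonincreasing, and $F\Lambda(F)$ is nondecreasing. The optimal filter has prediction error $\Lambda(1)$.

Given $\varepsilon\ge0$, let $\gamma\in(0,1]$ solve $\gamma-1-\log\gamma=2\varepsilon$. Define $v_*=v_*(\varepsilon)>0$ and $F_*\in(0,1)$ by
$$v_*=\Lambda(F_*),\qquad F_*=\frac{1+v_*-\gamma}{1+v_*+\gamma v_*}.\tag{4}$$
The second expression increases with $v_*$, so there is exactly one solution, and it is continuous in $\varepsilon$. The second equation is equivalent to
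$$\frac{1+F_*v_*}{1-F_*}=\frac{1+v_*}{\gamma}.\tag{5}$$

**Theorem 2.** *In this Gaussian setting, the following hold for each $\varepsilon\ge0$.*

1. *For every sampling network and every horizon $T$ with $\bar\varepsilon\le\varepsilon$,*
$$\bar v\ \ge\ e^{2\bar B}-1\ \ge\ \frac{v_*}{1+v_*}.$$
2. *If $X_{t+1}=aX_t+\sigma W_t$, with $0<|a|<1$ and independent standard normal $W_t$, the last bound improves to $v_*$.*
3. *There is a sampling network with $\varepsilon_t\to\varepsilon$ and $v_t=e^{2B_t}-1\to v_*$.*

Let $V(\varepsilon)$ be the infimum of $\limsup_T\bar v$ over networks with $\limsup_T\bar\varepsilon\le\varepsilon$. The theorem gives $v_*/(1+v_*)\le V(\varepsilon)\le v_*$ in general, and $V(\varepsilon)=v_*$ for Gauss–Markov signals.

For the proof, write $\mathcal N(X|Z):=e^{2h(X|Z)}/(2\pi e)$ for conditional entropy power. Write $J(X|Z)$ for the mean square of the score $\partial_x\log p(x|Z)$. We use three classical facts:

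- **Maximum entropy:** $\mathcal N(X|Z)\le\mathbb E(X-g(Z))^2$ for every $g$.
- **Entropy-power inequality:** $\mathcal N(aX+\sigma W|Z)\ge a^2\mathcal N(X|Z)+\sigma^2$ when $W$ is standard normal and independent of $(X,Z)$.
- **Stam's inequality:** $\mathcal N(X|Z)\ge1/J(X|Z)$.

These follow from their unconditional forms (Stam, 1959; Cover and Thomas, 2006) by Jensen's inequality.

Let $A_t:=I(Y_t;Z_t|Z_{t-1})$ be the information absorbed at time $t$.

**Lemma 3.** *If $\bar\varepsilon\le\varepsilon$, then $e^{2\bar A}\le e^{2\bar B}/\gamma$.*

**Proof.** Put $D_t:=\mathcal N(Y_t|Z_{t-1},Z_t)=e^{2(B_t-A_t)}$. Apply the chain rule to (1), and drop the divergence between the marginals of $z_t$. By maximum entropy,
$$2\varepsilon_t\ \ge\ \mathbb E(Y_t-\mu_t(Z_t))^2-1-\log D_t\ \ge\ D_t-1-\log D_t.$$
The function $\psi(u)=e^u-1-u$ is convex, so $\psi(2\bar B-2\bar A)\le2\varepsilon=\psi(\log\gamma)$. It is strictly decreasing for $u\le0$, so $2\bar B-2\bar A\ge\log\gamma$. ∎

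Next define
$$G_t:=\mathbb E[N_t|X_t,Z_{t-1},Z_t],\qquad F_t:=\mathbb EG_t^2,$$
$$I_t:=I(X_t;Z_t|Z_{t-1}),\qquad J_t:=J(X_t|Z_{t-1}).$$
Thus $F_t$ is the fraction of the observation's Fisher information that survives sampling. Let $\nu$ be the geometric mean of $n_t:=\mathcal N(X_t|Z_{t-1})$ over $t\le T$.

**Lemma 4.** *We have $2\bar A\ge2\bar I-\log(1-\bar F)$. Moreover, if $F>0$ and $F\ge\bar F$, then $\bar J\le1/\Lambda(F)$ and $\nu\ge\Lambda(F)$.*

**Proof.** Given $Z_{t-1}$, the state $Z_t$ depends on $X_t$ only through $Y_t$. Hence
$$A_t=I_t+I(N_t;Z_t|X_t,Z_{t-1}).$$
The noise $N_t$ is independent of $(X_t,Z_{t-1})$, and $\mathbb E(N_t-G_t)^2=1-F_t$. By maximum entropy, the last term is at least $-\frac12\log(1-F_t)$. Averaging and convexity prove the first claim.

For the second, let $c$ attain the minimum in (3), and put $U_t:=X_t-\sum_jc_jX_{t-j}$. The first-order conditions give
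$$\operatorname{Cov}(U_t,X_{t-j})=c_j/F\quad(j\ge1),\qquad\operatorname{Cov}(U_t,X_t)=\Lambda(F).$$
The Gaussian variable
$$\xi_t:=U_t-\frac1F\sum_{j=1}^{t-1}c_jN_{t-j}$$
is therefore uncorrelated with $Y_1,\dots,Y_{t-1}$. Conditionally on these observations and on $Z_{t-1}$, the pair $(\xi_t,X_t)$ is Gaussian, $\xi_t$ has mean zero, and their covariance is $\Lambda(F)$. Gaussian integration by parts yields
$$\mathbb E[\xi_t\,\phi(X_t,Z_{t-1})]=\Lambda(F)\,\mathbb E[\partial_x\phi(X_t,Z_{t-1})]\tag{6}$$
for every bounded $\phi$ with bounded continuous $x$-derivative. No smoothness of the network is needed here.

The law of $X_t$ given $Z_{t-1}$ is a mixture of Gaussians with a common positive variance, so it has a smooth positive density. Equation (6) identifies its score as $-\mathbb E[\xi_t|X_t,Z_{t-1}]/\Lambda(F)$.

Given $X$, the law of the observations and states factors as $\prod_sf(y_s|x_s)e_s(z_s|z_{s-1},y_s)$. It follows that $\mathbb E[N_s|X,Z_1,\dots,Z_{t-1}]=G_s$ for $s<t$. The $G_s$ are martingale differences given $X$, so they are orthogonal to one another and to $U_t$. Conditioning $\xi_t$ first on $(X,Z_1,\dots,Z_{t-1})$, we obtain
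$$\Lambda(F)^2J_t\le\operatorname{Var}U_t+\frac1{F^2}\sum_{j=1}^{t-1}c_j^2F_{t-j}.$$
The average of the right side is at most $\operatorname{Var}U_0+\bar FF^{-2}\sum_jc_j^2\le\Lambda(F)$. Thus $\bar J\le1/\Lambda(F)$. Stam's inequality and the arithmetic–geometric mean inequality give $\nu\ge1/\bar J$. ∎

**Proof of Theorem 2.** Put $b:=e^{2\bar B}-1$. Since $e^{2B_t}=\mathcal N(Y_t|Z_{t-1})$, we have $1+n_t\le e^{2B_t}\le1+v_t$. The geometric mean is superadditive and is at most the arithmetic mean, so
$$\nu\le b\le\bar v.$$
If $b\ge v_*$, parts 1 and 2 hold. Suppose that $b<v_*$. Lemmas 3 and 4 and equation (5) give
$$\frac{e^{2\bar I}}{1-\bar F}\ \le\ \frac{1+b}{\gamma}\ <\ \frac{1+F_*v_*}{1-F_*}.\tag{7}$$

*Part 1.* Because $\bar I\ge0$, inequality (7) implies
$$\bar F<\frac{F_*(1+v_*)}{1+F_*v_*}\le F_*(1+v_*).$$
Lemma 4 and the monotonicity of $F\Lambda(F)$ then give
$$b\ge\nu\ge\Lambda\big(F_*(1+v_*)\big)\ge\frac{\Lambda(F_*)}{1+v_*}=\frac{v_*}{1+v_*}.$$

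*Part 2.* We contradict (7). Since $\nu<v_*=\Lambda(F_*)$, Lemma 4 forces $\bar F>F_*$. The entropy-power inequality gives
$$n_{t+1}\ge\mathcal N(X_{t+1}|Z_{t-1},Z_t)\ge a^2n_te^{-2I_t}+\sigma^2.$$
Also $n_{T+1}\le\operatorname{Var}X_1=n_1$. Taking geometric means, we find $\nu\ge a^2\nu e^{-2\bar I}+\sigma^2$. As $\bar I$ is finite by (7), we have $\nu>\sigma^2$, and
$$e^{2\bar I}\ge\frac{a^2\nu}{\nu-\sigma^2}>\frac{a^2v_*}{v_*-\sigma^2}=1+F_*v_*.$$
The last equality is the steady-state Riccati equation, $v_*=\sigma^2+a^2v_*/(1+F_*v_*)$. Together with $\bar F>F_*$, this contradicts (7).

*Part 3.* Let $Z_t:=(Z_{t-1},Y_t+\eta_t)$, where the $\eta_t$ are independent centered normals of variance $1/F_*-1$. The state records the signal in noise of variance $1/F_*$, so $v_t\to\Lambda(F_*)=v_*$. Everything is Gaussian, so $e^{2B_t}=1+v_t$.

Choose $q_t(z_t|z_{t-1}):=p(z_t|z_{t-1})$ and $\mu_t(Z_t):=\mathbb E[Y_t|Z_t]$. Then $2\varepsilon_t=D_t-1-\log D_t$, where
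$$D_t=\operatorname{Var}(Y_t|Z_t)=\frac{(1+v_t)(1-F_*)}{1+F_*v_t}.$$
By (5), $D_t\to\gamma$, and so $\varepsilon_t\to\varepsilon$. ∎

### 2.3 Training with and without backprop-through-time

Forward-only training fits step $t$ while treating the law of $(Z_{t-1},Y_t)$ as fixed. In (2), the term $B_t$ is then a constant, and only the misfit can be reduced.

With unrestricted capacity, the least misfit is zero. To attain it, append to the state a draw $\tilde X_t$ from $p(x_t|Z_{t-1},Y_t)$, using the prior $p(x_t|Z_{t-1})$ and the emission mean $\lambda(\tilde X_t)$. We call this a *posterior-sampling step*.

Optimizing the loss of the whole sequence, which is the aim of BPTT, also credits a step for reducing later values of $B_t$. The two procedures therefore have different limits:
$$L_*:=\inf_{\text{all networks}}\ \limsup_T\bar\ell,\qquad L_0:=\inf_{\text{networks with }\bar\varepsilon\to0}\ \limsup_T\bar\ell.$$
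For Gauss–Markov signals, Theorem 2 evaluates both:
$$L_*=\inf_{\varepsilon\ge0}\Big\{\tfrac12\log(1+v_*(\varepsilon))+\varepsilon\Big\},\qquad L_0=\tfrac12\log(1+v_*(0)).\tag{8}$$

Makin et al. decode the signal from the current hidden means, which are functions of $(Z_{t-1},Y_t)$. Under an exact fit, this extra access to $Y_t$ does not remove the obstruction.

**Proposition 5.** *In the Gaussian setting, suppose that $\varepsilon_t=0$ for $t\le T$, and let $m_t:=\mathbb E\operatorname{Var}(X_t|Z_{t-1},Y_t)$. Then*
$$\bar m\ge\frac{\Lambda(\bar m)}{1+\Lambda(\bar m)}.$$

**Proof.** Write $\mu=\mu_t(Z_t)$ and $\hat\mu(y)=\mathbb E[\mu|Z_{t-1},Y_t=y]$. Given $(X_t,Z_{t-1},Z_t)$, the density of $Y_t$ is proportional to $f(y|X_t)f(y|\mu)/q_t(y|Z_{t-1})$. Its logarithmic derivative is $-(y-X_t)+\mu-\hat\mu(y)$, which is integrable and so has mean zero. Thus $G_t$ is a conditional expectation of $\mu-\hat\mu(Y_t)$.

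Proposition 1 now gives $F_t\le\mathbb E(\mu-\hat\mu(Y_t))^2=m_t$. Conditioning on $Y_t$ adds one to the Fisher information, so $m_t\ge1/(1+J_t)$. Hence $\bar m\ge1/(1+\bar J)$. Apply Lemma 4 with $F=\bar m$. ∎

## 3. Related recurrent models and earlier bounds

An rEFH that feeds back samples is a sampling network: condition its joint distribution on $z_{t-1}$. So is the unapproximated temporal RBM of Sutskever and Hinton (2007), when it is run by sampling each hidden layer given the previous layer and the current observation.

The recurrent state-space model of Hafner et al. (2019), without actions, is also a sampling network. It has a deterministic memory, but that memory is updated from the samples alone and can be included in $Z_t$. The rEFH with means and the recurrent temporal RBM (Sutskever et al., 2009) lie outside the class, because their memory receives the observation by a path that bypasses the sample.

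The closest earlier result is the *conditioning gap* of Bayer et al. (2021). They show that a recognition model denied future observations leaves a gap in the evidence lower bound that added recognition capacity cannot close. Their gap is defined relative to a given generative model. We optimize over the generative model and its state space as well, and find the optimal loss and the frontier between fit and inference. A related slowdown is known in social learning, where agents who already know much reveal little of their new evidence (Vives, 1993). Chains of posterior-sampling learners were studied by Griffiths and Kalish (2007).

Our tools have precedents in source coding. Lemma 3 is a form of Shannon's lower bound on the rate-distortion function. Bounding estimation precision by the rate spent on observation noise is central to the CEO problem (Viswanathan and Berger, 1997; Oohama, 1998; see also Barnes and Özgür, 2021). The entropy-power recursion in part 2 comes from sequential rate-distortion theory (Tatikonda et al., 2004; Khina et al., 2019). Kostina and Hassibi (2019) treat rate-limited tracking by encoders that keep their own past observations. Our encoder keeps none, and no rate limit is imposed on it: the limit arises from the requirement to fit the data.

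## 4. Applications

We now evaluate the gap for slow linear dynamics and for population codes, the two ingredients of the filtering experiment of Makin et al. We write $L_{\rm opt}$ for the long-run excess log loss of the Bayes filter, which sees all past observations.

### 4.1 Slow linear dynamical systems

**Corollary 6.** *Assume the Gaussian setting of Section 2.2.*

*(a) Let $X_{t+1}=\sqrt{1-\sigma^2}\,X_t+\sigma W_t$. As $\sigma\to0$,*
$$L_{\rm opt}\sim\tfrac12\sigma,\qquad L_*\sim\tfrac54(\sigma/2)^{4/5},\qquad L_0\sim\tfrac12\sigma^{2/3}.$$

*(b) Fix an integer $k\ge1$, and put $\alpha=1-1/(2k)$. Suppose that $S(\theta)\asymp\Delta^{-1}(1+\theta^2/\Delta^2)^{-k}$ uniformly on $[-\pi,\pi]$ as $\Delta\to0$. Then*
$$L_{\rm opt}\asymp\Delta^{\alpha},\qquad L_*\asymp\Delta^{2\alpha/(2+\alpha)},\qquad L_0\asymp\Delta^{\alpha/(1+\alpha)}.$$

**Proof.** Put $\delta=1-\gamma$ and $v=v_*$. Then $\varepsilon\ge\delta^2/4$, and $\varepsilon\sim\delta^2/4$ as $\delta\to0$.

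(a) Substituting (4) into the Riccati equation gives
$$\frac{v^2(v+\delta)}{(1+v)^2}=\sigma^2\Big(1-\frac{v(1+v+\gamma v)}{(1+v)^2}\Big).$$
Since $v\le\operatorname{Var}X_1=1$, we have $v^3\le4\sigma^2$. Therefore $v^2(v+\delta)\sim\sigma^2$, uniformly in $\delta$. The Kalman error solves the same equation with $\gamma=0$. This gives $L_{\rm opt}$, and $\delta=0$ gives $L_0$.

In (8), the choice $\delta=(\sigma/2)^{2/5}$ attains the stated value of $L_*$. Any choice that is at least as good has $v=O(\sigma^{4/5})$ and $\delta\to0$, and hence $v^2\delta\sim\sigma^2$. Its loss is asymptotic to $\sigma/(2\sqrt\delta)+\delta^2/4$, which is smallest at the stated $\delta$.

(b) For $\Delta\le F\le1$, the substitution $\theta=\Delta u$ shows that the integral in (3) is of order $\Delta(F/\Delta)^{1/(2k)}$. Thus $\Lambda(F)\asymp(\Delta/F)^\alpha$, which gives $L_{\rm opt}$.

For $\varepsilon\le1$, equation (4) gives $F_*\asymp v+\sqrt\varepsilon$. Since $v\ge\Lambda(1)\asymp\Delta^\alpha$, we have $F_*\ge\Delta$ for small $\Delta$. Hence
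$$v\asymp\Big(\frac{\Delta}{v+\sqrt\varepsilon}\Big)^{\alpha}.$$
By Theorem 2, $L_0\asymp v_*(0)$ and $L_*\asymp\inf_\varepsilon(v_*(\varepsilon)+\varepsilon)$. Setting $\varepsilon=0$, and then balancing $v$ against $\varepsilon$, gives the two exponents. ∎

The position of a noise-driven damped oscillator, sampled at interval $\Delta$, satisfies (b) with $k=2$. Its three exponents are $3/4$, $6/11$ and $3/7$.

### 4.2 Poisson population codes

Let $X_1$ be uniform on the circle, and let $X_{t+1}=X_t+\sigma W_t\pmod{2\pi}$ with $0<\sigma\le1$. The observations are the spike counts of $M$ conditionally independent Poisson neurons with tuning curves $\lambda=(\lambda_1,\dots,\lambda_M)$. The model's emissions are product-Poisson, with arbitrary rates.

**Theorem 7.** *Suppose that $\lambda$ is twice continuously differentiable, strictly positive in each coordinate, and not constant. With constants depending only on $\lambda$, every sampling network satisfies, at every horizon,*
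$$\bar v^{\,2}\big(\bar v+\sqrt{\bar\varepsilon}\big)\ge c\,\sigma^2 .$$
*For $0\le\varepsilon\le1$ this is sharp:*
$$V(\varepsilon)\asymp\min\{\sigma^{2/3},\ \sigma\varepsilon^{-1/4}\}.$$
*Moreover, $L_{\rm opt}\asymp\sigma$, $L_*\asymp\sigma^{4/5}$ and $L_0\asymp\sigma^{2/3}$.*

The proof is in Appendix A. A test for overdispersion takes the place of Lemma 3. A hidden state that remembers the spike counts must vary with them. The model then predicts more variance than the data contain, and pays for it in misfit.

## 5. Conclusions

The rEFH rests on the idea that a model which fits its inputs must preserve what they say about the world. With samples fed back, a close fit also limits how much can be preserved. For the Gaussian and Poisson models considered here, that limit does not depend on width, and its cost relative to the Bayes filter diverges as the signal slows. Identifiability, the condition used to guarantee optimal inference with means, is what reduces an exactly fitted hidden layer to a single posterior sample.

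For sampling networks, this also answers the question about BPTT. The best network accepts some misfit now in order to remember more later, and forward-only training has no reason to make that exchange. In the slow Gauss–Markov and population-code models, $L_0/L_*\asymp\sigma^{-2/15}$. These statements concern achievable performance, not the convergence of any learning rule. They do not conflict with the similar performance of samples and means reported by Makin et al., who used one fixed system and an approximate fit.

The assumption on the emissions is essential, and it suggests a remedy. If a Gaussian model understates the noise variance by a factor $\beta<1$, the proof of Theorem 2 goes through with $\beta\gamma$ in place of $\gamma$. In Corollary 6(a), vanishing misfit then permits $v\sim\sigma/\sqrt{1-\beta}$. Bernoulli emissions escape altogether, since a deterministic emission lets the hidden state copy the observation with no misfit. Poisson emissions have no such freedom. It remains to find the exact frontier for vector-valued signals, and to determine how closely harmoniums with binary hidden units can approach it.

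## Appendix A. Proof of Theorem 7

The positive constants $c,C$ depend only on $\lambda$ and may change from line to line. Let
$$\mathcal K:=\prod_i\big[\tfrac12\min\lambda_i,\ \tfrac32\max\lambda_i\big],$$
and let $f_u$ be the product-Poisson law with mean $u$. Write $\|y\|_1=\sum_iy_i$ and $y!=\prod_iy_i!$. For $u\in\mathcal K$,
$$f_u(y)\ge\frac{c^{1+\|y\|_1}}{y!},\qquad|\partial_u^{\,j}f_u(y)|\le\frac{C^{1+\|y\|_1}}{y!}\quad(j=0,1,2).\tag{9}$$
In particular, each fixed moment of $Y$, and of the likelihood ratios $f_u/f_{u'}$, is bounded uniformly over $\mathcal K$.

Fix $t$ and abbreviate $Z^-=Z_{t-1}$, $Z=Z_t$ and $Y=Y_t$. Put
$$U:=\lambda(X_t),\qquad\hat U:=\mathbb E[U|Z^-],\qquad w_i:=\operatorname{Var}(U_i|Z^-),\qquad w:=\sum_iw_i,$$
so that $v_t=\mathbb Ew$.

Given $Z^-$, let $\mathbb E_u$ refer to drawing $Y$ from $f_u$ and then $Z$ from $e_t$. Put $m_u(Z):=\mathbb E_u[Y|Z]$. The laws of $Z$ for different $u$ are equivalent. Because $Y$ has all exponential moments, their likelihood ratios are almost surely smooth in $u$. With respect to the coordinates $\log u_i$, the score of $Z$ is $m_u(Z)-u$, and the derivative of $m_u(Z)$ is $\operatorname{Cov}_u(Y|Z)$. Define
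$$F_t:=\mathbb E|m_U(Z)-U|^2\le\mathbb E|Y-U|^2\le C.$$

**Step 1: a small misfit limits the retained information.** We claim that
$$F_t\le C(v_t+\sqrt{\varepsilon_t}).\tag{10}$$

Let $m:=\mathbb E[Y|Z^-,Z]$. The derivative of $m_{u'}(Z)$ in $u'\in\mathcal K$ has norm at most $C\,\mathbb E_{u'}[|Y|^2\,|\,Z]$. By Cauchy–Schwarz and Jensen's inequality, for $u\in\mathcal K$,
$$\mathbb E_u\Big[\big(\mathbb E_{u'}[|Y|^2\,|\,Z]\big)^2\Big]\le\big(\mathbb E_{u'}(f_u/f_{u'})^2\big)^{1/2}\big(\mathbb E_{u'}|Y|^8\big)^{1/2}\le C.$$
Integrating along the segment from $\hat U$ to $U$ gives $\mathbb E|m_U(Z)-m_{\hat U}(Z)|^2\le Cv_t$. Now $m$ is the best approximation of $m_U(Z)=\mathbb E[Y|X_t,Z^-,Z]$ by a function of $(Z^-,Z)$. Therefore
$$\mathbb E|m_U(Z)-m|^2\le Cv_t.\tag{11}$$

Let $P:=p(y|Z^-)$ and $Q:=\mathbb E[f_m|Z^-]$. For any law on counts, the divergence from it to $f_u$ is smallest when $u$ is its mean. The chain rule and the convexity of the divergence thus give
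$$\varepsilon_t\ge\mathbb E\,\mathrm{KL}\big(p(y|Z^-,Z)\,\|\,f_m\big)\ge\mathbb E\,\mathrm{KL}(P\|Q).$$

The statistic $g(y):=|y-\hat U|^2-\|y\|_1$ has mean $|u-\hat U|^2$ under every $f_u$, and second moment at most $C(1+|u|^4)$. Since $\mathbb E[|m|^4\,|\,Z^-]\le\mathbb E[|Y|^4\,|\,Z^-]\le C$, its second moments under $P$ and $Q$ are bounded. By Cauchy–Schwarz,
$$(\mathbb E_Qg-\mathbb E_Pg)^2\le2(\mathbb E_Pg^2+\mathbb E_Qg^2)\sum_y\big(\sqrt{P(y)}-\sqrt{Q(y)}\big)^2\le C\,\mathrm{KL}(P\|Q).$$
Here $\mathbb E_Pg=w$ and $\mathbb E_Qg=\mathbb E[|m-\hat U|^2\,|\,Z^-]$. Hence
$$\mathbb E|m-\hat U|^2\le v_t+C\sqrt{\varepsilon_t}.$$
Together with (11) and $\mathbb E|\hat U-U|^2=v_t$, this proves (10).

**Step 2: drift limits the accumulated information.** Let $J_t:=J(X_t|Z_{t-1})$ and $J_t^+:=J(X_t|Z_{t-1},Z_t)$. Conditioning on $Z_t$ adds to the score the term
$$\sum_i\frac{\lambda_i'(X_t)}{\lambda_i(X_t)}\,(m_U(Z)-U)_i,$$
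which has mean zero given $(X_t,Z^-)$. Thus $J_t^+\le J_t+CF_t$.

By integration by parts, the score of $X_{t+1}$ given $Z_t$ is the conditional expectation, given $(X_{t+1},Z_t)$, of each of two variables. One is the score defining $J_t^+$, and the other is $-W_t/\sigma$. They are orthogonal, so their best convex combination gives
$$J_{t+1}\le\frac{J_t^+}{1+\sigma^2J_t^+}.$$
The right side is increasing and concave in $J_t^+$, and $J_1=0$. Averaging gives
$$\bar J\le\frac{\bar J+C\bar F}{1+\sigma^2(\bar J+C\bar F)},\qquad\text{and so}\qquad\sigma^2\bar J^{\,2}\le C\bar F.\tag{12}$$

**Step 3: the lower bound.** We use the argument behind the van Trees inequality (Gill and Levit, 1995). Let $s$ be the score of $X_t$ given $Z^-$. Integration by parts on the circle gives
$$\mathbb E|\lambda'(X_t)|^2=-\mathbb E\big[(U-\hat U)\cdot\big(\lambda'(X_t)\,s+\lambda''(X_t)\big)\big].$$
The left side is a positive constant, because $X_t$ is uniform. Averaging over $t$ and applying Cauchy–Schwarz yields $\bar v(1+\bar J)\ge c$.

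By (12), either $\bar v\ge c$ or $\bar v^{\,2}\bar F\ge c\sigma^2$. In both cases, (10) and $\sigma\le1$ give
$$\bar v^{\,2}(\bar v+\sqrt{\bar\varepsilon})\ge c\sigma^2.\tag{13}$$
Using $\bar F\le C$ in place of (10) gives $\bar v\ge c\sigma$ for every network, including one that stores all its observations.

**Step 4: a matching network.** Fix $\rho\in[0,\frac12]$. The state is the list of all past samples. We choose between two kinds of step according to $w$, which is a function of $Z^-$. All quantities in the two cases are conditional on $Z^-$.

*If $w\ge\rho^2$,* take a posterior-sampling step, which has zero misfit. The joint law of $(X_t,\tilde X_t)$ has density
$$\kappa(x,\tilde x)=\sum_y\frac{f_{\lambda(x)}(y)f_{\lambda(\tilde x)}(y)}{P(y)}$$
with respect to the product of its marginals. By (9), $\kappa\le C$, so $\kappa\log\kappa-\kappa+1\ge c(\kappa-1)^2$. By Cauchy–Schwarz, the mutual information is then at least $c$ times the squared correlation of $U_i$ and $\lambda_i(\tilde X_t)$. Both variables have variance $w_i$, and their covariance is
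$$\operatorname{Var}\mathbb E[U_i|Y]\ge\frac{\operatorname{Cov}(U_i,Y_i)^2}{\operatorname{Var}Y_i}\ge c\,w_i^2.$$
Taking the largest $w_i$ shows that the information gained about $X_t$ is at least $cw^2$.

*If $w<\rho^2$,* append a vector of signs $\zeta\in\{\pm1\}^M$. Give it the uniform prior and the emission rates $\hat U_i(1+\rho\zeta_i)$, and sample it from the model's exact posterior.

The data law and the model law of $Y$ are both mixtures of $f_u$ over $\mathcal K$. Each mixing distribution has mean $\hat U$ and total variance at most $C\rho^2$. By Taylor's theorem and (9), each law differs from $f_{\hat U}(y)$ by at most $\rho^2C^{1+\|y\|_1}/y!$. Their $\chi^2$ divergence, and hence the misfit, is at most $C\rho^4$.

The probability that $\zeta_i=1$ given $Y$ is
$$r(Y_i)=\operatorname{logistic}\Big(Y_i\log\frac{1+\rho}{1-\rho}-2\rho\hat U_i\Big).$$
This is increasing in $Y_i$, and $r(1)-r(0)\ge c\rho$. Its expectation under a Poisson law of mean $u_i$ has derivative $\mathbb E_u[r(Y_i+1)-r(Y_i)]\ge c\rho$ on $\mathcal K$. By Pinsker's inequality, the information gained is at least
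$$2\operatorname{Var}\big(p(\zeta_i=1|X_t)\big)\ge c\rho^2w_i.$$
Taking the largest $w_i$ gives $c\rho^2w$.

In both cases the gain is at least $cw(w+\rho^2)$. With $I_t:=I(X_t;Z_t|Z_{t-1})$, Jensen's inequality gives
$$\varepsilon_t\le C\rho^4,\qquad\bar I\ge c\,\bar v(\bar v+\rho^2).\tag{14}$$

We compare this gain with the entropy added by drift. Since $Z_t$ contains $Z_{t-1}$,
$$\sum_{t\le T}I_t=h(X_1)-h(X_{T+1}|Z_T)+\sum_{t\le T}\big[h(X_{t+1}|Z_t)-h(X_t|Z_t)\big].$$
The first difference is bounded in $T$, because the conditional density of $X_{T+1}$ is at most $C/\sigma$. Under Gaussian smoothing on the circle, entropy grows with the added variance at half the Fisher information (de Bruijn's identity), and Fisher information does not increase. Each bracket is therefore at most $\sigma^2J_t^+/2$. By (10) and (12), as $T\to\infty$,
$$\bar I\le C\sigma\sqrt{\bar F}+o(1)\le C\sigma\sqrt{\bar v+\rho^2}+o(1).$$
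With (14), this shows that $v:=\limsup_T\bar v$ satisfies $v^2(v+\rho^2)\le C\sigma^2$.

Take $\rho=c\,\varepsilon^{1/4}$, with $c$ small enough that $\rho\le\frac12$ and $\varepsilon_t\le\varepsilon$ for all $t$. Together with (13), this gives the stated order of $V(\varepsilon)$. The Bayes filter does at least as well as the network with $\varepsilon=1$, so by Step 3 its error is of order $\sigma$.

**Step 5: the losses.** We have $B_t\le\mathbb E\,\mathrm{KL}(f_U\|f_{\hat U})\le Cv_t$. Pinsker's inequality for the event $Y_i=0$ gives
$$B_t\ge2\,\mathbb E\operatorname{Var}(e^{-U_i}|Z^-)\ge c\,\mathbb Ew_i$$
for each $i$. Hence $B_t\asymp v_t$, and $\bar\ell\asymp\bar v+\bar\varepsilon$ by (2). The orders of $L_{\rm opt}$ and $L_0$ follow. Finally, (13) forces $\bar v+\bar\varepsilon\ge c\sigma^{4/5}$, and Step 4 with $\varepsilon=\sigma^{4/5}$ attains that order. ∎

## References

L. P. Barnes and A. Özgür. Fisher information and mutual information constraints. *IEEE International Symposium on Information Theory*, 2021.

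J. Bayer, M. Soelch, A. Mirchev, B. Kayalibay, and P. van der Smagt. Mind the gap when conditioning amortised inference in sequential latent-variable models. *ICLR*, 2021. arXiv:2101.07046.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

T. L. Griffiths and M. L. Kalish. Language evolution by iterated learning with Bayesian agents. *Cognitive Science*, 31, 2007.

D. Hafner, T. Lillicrap, I. Fischer, R. Villegas, D. Ha, H. Lee, and J. Davidson. Learning latent dynamics for planning from pixels. *ICML*, 2019. arXiv:1811.04551.

A. Khina, V. Kostina, A. Khisti, and B. Hassibi. Tracking and control of Gauss–Markov processes over packet-drop channels with acknowledgments. *IEEE Transactions on Control of Network Systems*, 6, 2019. arXiv:1702.01779.

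V. Kostina and B. Hassibi. The CEO problem with inter-block memory. arXiv:1910.02534, 2019.

J. G. Makin, B. K. Dichter, and P. N. Sabes. Recurrent exponential-family harmoniums without backprop-through-time. arXiv:1605.05799, 2016.

Y. Oohama. The rate-distortion function for the quadratic Gaussian CEO problem. *IEEE Transactions on Information Theory*, 44, 1998.

A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2, 1959.

I. Sutskever and G. E. Hinton. Learning multilevel distributed representations for high-dimensional sequences. *AISTATS*, 2007.

I. Sutskever, G. E. Hinton, and G. W. Taylor. The recurrent temporal restricted Boltzmann machine. *Advances in Neural Information Processing Systems 21*, 2009.

S. Tatikonda, A. Sahai, and S. Mitter. Stochastic linear control over a communication channel. *IEEE Transactions on Automatic Control*, 49, 2004.

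H. Viswanathan and T. Berger. The quadratic Gaussian CEO problem. *IEEE Transactions on Information Theory*, 43, 1997.

X. Vives. How fast do rational agents learn? *Review of Economic Studies*, 60, 1993.
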